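# Nine speckle patterns for super-resolution fluorescence microscopy: a generic identifiability threshold

Claude

*Autonomous unpublished manuscript*

**Résumé** – Des éclairements de speckle inconnus doublent la résolution en microscopie de fluorescence lorsque leur nombre tend vers l'infini. Combien en faut-il en l'absence de bruit ? Nous considérons un champ de vue périodique à deux dimensions, de largeur au moins 25λ/NA, et des speckles scalaires formés à travers la pupille de collection. Pour presque tout objet positif, neuf images déterminent presque sûrement la bande de fréquences doublée, à un facteur près, et huit ne suffisent pas. Pour tout objet positif non nul, vingt-sept images donnent presque sûrement l'unicité locale.

**Abstract** – Unknown speckle illuminations double the resolution of fluorescence microscopy when their number tends to infinity. We ask how many are needed in the absence of noise. We consider a two-dimensional periodic field of view of width at least 25λ/NA, with scalar speckles formed through the collection pupil. For almost every nonnegative object, we show that nine images almost surely determine the doubled frequency band up to a constant factor, and that eight do not. For every nonzero nonnegative object, twenty-seven images almost surely give local uniqueness.

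## 1 Introduction

A fluorescence microscope transmits only the spatial frequencies in the support of its optical transfer function (OTF). Structured illumination microscopy (SIM) reaches twice as far by recording several images

$$y_m=h\star(\rho I_m)+\epsilon_m,\qquad m=1,\dots,M, \tag{1}$$

where $\rho\ge0$ is the object, $h$ the point spread function, $I_m$ the illumination and $\epsilon_m$ the noise [1]. Nine controlled harmonic patterns are commonly used. Blind SIM replaces them by unknown speckles [2], of which about two hundred give a comparable reconstruction in simulations [3].

The available guarantees concern the limit $M\to\infty$. The exact mean and covariance of the data determine the doubled band [4], and the associated minimum contrast estimator is consistent [5]. The exact variance alone is also sufficient [6, 7]. These results do not say whether finitely many images can determine the object. Joint estimation of the object and the patterns does work at finite $M$, but it relies on positivity or sparsity [2, 3, 8], and its theoretical capacity is described as unclear in [5].

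In this paper we use the fact that a scalar speckle is the squared modulus of a band-limited field. In a two-dimensional periodic model with one pupil and a width of at least $25\lambda/\mathrm{NA}$, the number of noise-free images needed for a generic object is then exactly nine, however large the field of view. No sparsity is assumed, and the speckle statistics need not be known. We also prove a local result for arbitrary objects.

Several ideas come from elsewhere. The rarity of reducible polynomials in two variables is classical in phase retrieval [9], and a pupil parametrization was used for blind deconvolution in [10]. Our passage from the Jacobian to global uniqueness is Connelly's stress argument from rigidity theory [11, 12]. The rank computation uses degenerations to unions of planes [13, Chap. 8], which were applied to secant varieties in [14].

## 2 Joint estimation principle

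The field of view is a periodic square of side $L$. Let

$$R=L\,\mathrm{NA}/\lambda,\qquad K=\{u\in\mathbb Z^2:|u|\le R\},\qquad P=\operatorname{conv}K,$$

with $R\ge1$. We write $\zeta^u=e^{2i\pi u\cdot r/L}$ and let $V_k$ be the complex span of the $\zeta^u$, $u\in kP\cap\mathbb Z^2$. Its elements are also regarded as Laurent polynomials in $\zeta\in(\mathbb C^*)^2$. Since $P$ can be tiled by lattice triangles of area $1/2$, products of $k$ elements of $V_1$ span $V_k$. Pick's formula gives

$$\dim V_k=Ak^2+Bk/2+1, \tag{2}$$

where $A$ is the area of $P$ and $B$ its number of boundary lattice points.

Illumination and collection share the pupil $K$, and the Stokes shift is neglected as in [5]:

$$h\propto\Big|\sum_{u\in K}\zeta^u\Big|^2,\qquad I_m=|E_m|^2,\quad E_m\in V_1 .$$

The fields $(E_1,\dots,E_M)$ may follow any law with a density on $V_1^M$. Fully developed speckle is the Gaussian case.

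The OTF is nonzero exactly on $2P\cap\mathbb Z^2$. A noise-free image is thus equivalent to the linear form $w\mapsto\int\rho I_mw$ on $V_2$. It depends on the object only through

$$\theta\in V_4^*,\qquad \theta(f)=\int\rho f ,$$

that is, through the Fourier coefficients of $\rho$ in twice the OTF support.

Let $\Theta$ be the set of all $\theta$ given by nonzero, nonnegative, integrable objects. It is a convex cone in the space of forms that are real on real-valued polynomials. It is open: a supporting hyperplane at one of its points would give a nonzero polynomial $f\ge0$ with $\int\rho f=0$. For $\theta\in\Theta$, the bilinear form $\theta(ww')$ is nondegenerate on $V_2$, because $\theta(w\bar w)>0$ for $w\ne0$. Hence $\theta$ and the noise-free image determine $I_m$.

Joint estimation consists in fitting the data over all *candidates* $(\theta',E'_1,\dots,E'_M)\in\Theta\times V_1^M$. The phases of the fields and the scaling $(\theta,I_m)\mapsto(c\theta,I_m/c)$ are invisible, so the quantity to recover is $\theta/\theta(1)$.

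## 3 Identifiability analysis

**Definition 1.** *A property holds generically if, for every $\theta\in\Theta$ outside a proper real algebraic set, it holds almost surely in the fields.*

**Theorem 1.** *Let $R\ge25$ and $M\ge9$. The following hold generically.*

*(i) Every candidate with the same noise-free images satisfies $\theta'=c\theta$ and $I'_m=I_m/c$ for some $c>0$.*

*(ii) There are $C,\eta_0>0$, depending on $R$, $\theta$ and the fields, such that every candidate whose images are within $\eta\le\eta_0$ of the noise-free ones satisfies*

$$\|\theta'/\theta'(1)-\theta/\theta(1)\|\le C\eta .$$

In particular, a candidate that fits noisy data at least as well as the truth has error $O(\|\epsilon\|)$ as the noise vanishes, with $M$ fixed.

**Theorem 2.** *Let $R\ge1$ and $M\le8$. Generically, the values $\theta'/\theta'(1)$ of the candidates with the same noise-free images fill a set of dimension at least $2(8-M)A+2B>0$.*

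*Proof of Theorem 2.* Generically the Jacobian has locally constant rank. By (2), the nearby candidates with the same images form a manifold of real dimension at least

$$\dim V_4+M(2\dim V_1-\dim V_2)=2(8-M)A+2B+M+1 .$$

Given $\theta'$, the $I'_m$ are determined. By unique factorization of Laurent polynomials, each $E'_m$ then has finitely many values up to phase. The fibres of the semialgebraic map to $\theta'/\theta'(1)$ therefore have dimension at most $M+1$. ∎

For Theorem 1 it suffices to take $M=9$, which we do until Section 5. We replace $\bar E_m$ by an independent unknown $F_m\in V_1$ and put $I_m=E_mF_m$. This gives a polynomial map

$$\Phi:V_4^*\times V_1^{2M}\to(V_2^*)^M,\qquad \psi=(\theta,E,F)\mapsto\big(\theta(I_m\,\cdot)\big)_m .$$

The physical parameters form an open subset of a real form of its domain. Any property that holds on a nonempty Zariski open set of $\psi$ thus holds generically.

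**Definition 2.** *A stress at $\psi$ is a vector $w\in V_2^9$ that annihilates the image of $d\Phi_\psi$.*

Varying $\theta$ alone shows that every stress satisfies

$$\sum_m w_mI_m=0. \tag{3}$$

We want the stresses to supply eight independent equations (3). To test this, we add to the model $g$ fictitious point sources $p_j\in(\mathbb C^*)^2$, with an unknown amplitude $c_{jm}$ in each image. With $\dot I_m=\dot E_mF_m+E_m\dot F_m$, consider the linear system

$$\dot\theta(\mu I_m)+\theta(\mu\dot I_m)+\sum_{j=1}^g c_{jm}\,\mu(p_j)=0\qquad(\mu\in V_2,\ 1\le m\le9) \tag{4}$$

in the unknowns $\dot\theta\in V_4^*$, $\dot E_m,\dot F_m\in V_1$ and $c_{jm}\in\mathbb C$.

**Proposition 1.** *If $R\ge25$, there exist $g$, $p_1,\dots,p_g$ and $\psi$ such that*

*(a) the map $\dot\theta\mapsto(\dot\theta(I_m\,\cdot))_m$ is injective;*

*(b) the solution space of (4) has dimension less than $10+2g$.*

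This is proved in Section 4.

*Proof of Theorem 1.* Let $Y$ be the Zariski closure of the image of $\Phi$. Keeping the $p_j$ fixed, take $\psi$ in a nonempty Zariski open set on which:

- (a) and (b) hold, and $\theta(1)\neq0$;
- the $I_m$ have Newton polygon $2P$, and $I_1,I_2$ are coprime;
- the image of $d\Phi_\psi$ is the Zariski tangent space of $Y$ at $\Phi(\psi)$.

Coprimality is generic because the multiples of a given irreducible polynomial form a proper subspace of $V_1$. The last condition follows from generic smoothness.

The kernel of $d\Phi_\psi$ has dimension at least ten, owing to the nine symmetries $(E_m,F_m)\mapsto(tE_m,F_m/t)$ and the global scaling. Let

$$\mathcal N_j=\Big\{c\in\mathbb C^9:\sum_m c_mw_m(p_j)=0\text{ for every stress }w\Big\}.$$

A source at $p_j$ with amplitudes in $\mathcal N_j$ lies in the image of $d\Phi_\psi$. So (4) has at least $10+\sum_j\dim\mathcal N_j$ independent solutions, and (b) gives $\dim\mathcal N_j\le1$ for some $j$. The values of the stresses at that $p_j$ span at least eight dimensions. The stresses therefore have rank at least eight over the field $\mathbb C(\zeta)$.

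Now let $\psi'$ be any parameter with $\Phi(\psi')=\Phi(\psi)$. The image of $d\Phi_{\psi'}$ lies in the same tangent space of $Y$, so every stress at $\psi$ is a stress at $\psi'$. Both $(I_m)$ and $(I'_m)$ solve (3), whence $I'_m=fI_m$ for one rational function $f$. By coprimality, $f$ is a Laurent polynomial. Newton polygons add under multiplication and $fI_1\in V_2$, so $f$ is constant. Then (a) gives $f\theta'=\theta$, which proves (i).

Thus $\theta/\theta(1)$ is constant on the general fibres of $\Phi$. The closure of the image of $(\Phi,\theta/\theta(1))$ projects onto $Y$ with degree one, hence birationally [15, Prop. 7.16]. There are consequently a polynomial $Q$ with $Q\circ\Phi\not\equiv0$ and a polynomial map $G$ such that

$$Q(\Phi(\psi'))\,\theta'=\theta'(1)\,G(\Phi(\psi'))$$

identically in $\psi'$. Generically $Q(\Phi(\psi))\ne0$, so $G/Q$ is Lipschitz near $\Phi(\psi)$. This proves (ii). ∎

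## 4 Patch based rank computation

We cut the pupil into triangular patches and let (4) tend to a block triangular system. Ranks cannot increase in a limit, so it suffices to prove (a) and (b) for the limit system.

### 4.1 Limit system

Take a triangulation of $P$ with vertex set $K$ that is *regular*: its triangles are the domains of linearity of a convex function $\omega$. All triangles have area $1/2$, so each $u\in kP\cap\mathbb Z^2$ is in a unique way a sum of $k$ vertices of a common triangle. We attach a variable to each vertex and identify $u$ with the corresponding monomial of degree $k$.

Use the bases $e_u=t^{k\omega(u/k)}\zeta^u$ of the $V_k$ and their dual bases. Fix the coordinates of $\psi$ and let $t\downarrow0$. By convexity, the product of two basis elements tends to the product of their monomials if all their variables belong to one triangle, and to zero otherwise.

To place a source on a triangle $\tau$ where $\omega(u)=a\cdot u+b$, take $p=(t^{-a_1},t^{-a_2})$. On $V_2$, the number $t^{-2b}e_u(p)$ tends to $1$ if $u\in2\tau$ and to $0$ otherwise. After rescaling its amplitudes, the source becomes restriction to $\tau$ followed by evaluation at $(1,1,1)$.

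Next order the triangles as $\tau_1,\tau_2,\dots$, and say that a monomial is *owned* by the first triangle containing all its variables. Multiply by $\delta^j$ the coordinates of $\theta$ and $\dot\theta$ owned by $\tau_j$, as well as the amplitudes of any source on $\tau_j$. Divide by $\delta^j$ the equations whose monomial $\mu$ is owned by $\tau_j$. No earlier triangle contains the variables of such a $\mu$, so the limit $\delta\to0$ exists. It reads

$$\dot\theta_\tau(\mu I_m)+\theta_\tau(\mu\dot I_m)+c_{\tau m}=0 \tag{5}$$

for each quadratic monomial $\mu$ owned by $\tau$. Here all fields are restricted to the three variables of $\tau$. The forms $\theta_\tau,\dot\theta_\tau$ act on the quartic monomials owned by $\tau$, and $c_{\tau m}$ is absent if $\tau$ has no source.

Let $S_k$ denote the forms of degree $k$ in three variables. Generically the nine $I_m$ span $S_2$ on every triangle. Suppose that each triangle has an edge lying in no earlier triangle. Each owned quartic monomial is then a multiple of an owned quadratic one, so **(a) holds**.

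We group consecutive triangles into blocks. The unknowns of a block are its $\dot\theta_\tau$, its amplitudes, and the coefficients of $\dot E_m,\dot F_m$ at its new vertices. Its *nullity* is the dimension of its solution space when all earlier unknowns vanish. The solution space of (5) has dimension at most the sum of the nullities.

An upper bound on a nullity is a Zariski open condition on $\psi$. We may therefore prove each bound at a different parameter, and all of them will hold simultaneously at a generic one.

### 4.2 Elementary blocks

As just seen, a triangle with a new edge, no new vertex and no source has nullity zero.

An *ear* is a triangle with one new vertex, whose opposite edge is old. Call its variables $x,y,z$, with $x$ new. It owns the multiples of $x$. With $\dot E_m=\alpha_mx$ and $\dot F_m=\beta_mx$, equation (5) becomes

$$\sigma(sI_m)+q\big(s(\alpha_mF_m+\beta_mE_m)\big)+c_m\,s(1,1,1)=0\qquad(s\in S_1), \tag{6}$$

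where $\sigma=\dot\theta_\tau(x\,\cdot)\in S_3^*$ is unknown and $q=\theta_\tau(x^2\,\cdot)$ is a free parameter. On ears we take $q(ss')$ to be the dot product of the coefficient vectors of $s$ and $s'$.

A *bridge* is a triangle with two old edges and one new edge. It owns the multiples of one quadratic monomial, and (5) becomes

$$\sigma(I_m)+q(\dot I_m)=0, \tag{7}$$

where $\sigma\in S_2^*$ is unknown and $q\in S_2^*$ is a free parameter.

**Lemma 1.** *The first triangle has generic nullity at most $15$.*

*Proof.* Let $\theta_\tau$ be the mean over the unit sphere. For independent real $E,F\in S_1$, the space $ES_1+FS_1$ has dimension five. Let $w$ span its orthogonal complement in $S_2$ for the form $\theta_\tau(ww')$. By (5), $\dot\theta_\tau$ annihilates each $E_mF_mw_m$.

Put $\nu=x^2+y^2+z^2$. Since $\theta_\tau(\nu E^2)>0$, the form $w$ is not a multiple of the irreducible $\nu$, and neither is $EFw$. The quartics $EFw$ thus span a nonzero rotation invariant subspace of $S_4/\nu S_2$, which is irreducible of dimension nine. Choosing nine independent ones leaves $15-9=6$ dimensions for $\dot\theta_\tau$. Finally $\dot\theta_\tau$ determines $\dot I_m$, hence $(\dot E_m,\dot F_m)$ up to a multiple of $(E_m,-F_m)$. The nullity is at most $6+9$. ∎

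**Lemma 2.** *Without sources, an ear has generic nullity at most $1$. The block formed by two ears $(x,y,z)$, $(x',y,z')$ and the bridge $(x,y,x')$, on five distinct vertices with $x,x'$ new, has generic nullity $0$.*

*Proof.* Taking for $s$ the cross product $E_m\times F_m$ in (6) shows that $\sigma$ annihilates $E_mF_m(E_m\times F_m)$.

The cubics $EF(E\times F)$ with $E\in\langle x,y\rangle$ span the nine-dimensional space $\mathcal C$ of cubics with no $z^3$ term. Indeed, $E=x$ and $F=y,\ x+y,\ x+z,\ y+z$ give

$$xyz,\qquad x(x+y)z,\qquad -x(x+z)y,\qquad x(z^2-y^2).$$

Together with their images under $x\leftrightarrow y$, these span the seven mixed monomials. Modulo those, $E=x\pm y$ and $F=E+z$ give $\pm x^3-y^3$.

Now choose

$$E_1=x+x'+z,\quad F_1=x'+z+z',\qquad E_2=x+x'+z',\quad F_2=x+z+z'.$$

For $m\ge3$, take $E_m$ generic in $\langle x,y,x'\rangle$ and $F_m$ generic.

On the first ear, patterns 1 and 2 give the independent cubics $-yz(x+z)$ and $-xy(x+z)$ of $\mathcal C$. The other seven patterns complete them to a basis. Hence $\sigma$ is $\kappa$ times the coefficient of $z^3$, for some scalar $\kappa$. Equation (6) gives $\alpha_1=-\kappa$, and all other $\alpha_m$ and all $\beta_m$ vanish. This proves the first assertion. By symmetry, the second ear allows only the field variation $\alpha'_2=-\kappa'$.

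On the bridge, $\dot I_m=0$ for $m\ge3$ and the corresponding $I_m$ span $S_2$. So the form $\sigma$ in (7) vanishes. Moreover $\dot I_1=-\kappa xx'$ and $\dot I_2=-\kappa'xx'$. Choosing $q(xx')=1$ on the bridge forces $\kappa=\kappa'=0$. ∎

**Lemma 3.** *The block formed by an ear $(v,b_0,b_1)$ with new vertex $v$ and a source, followed by nine bridges $(v,b_i,b_{i+1})$, $1\le i\le9$, with distinct $b_i$, has generic nullity at most $1$.*

*Proof.* Let $\gamma$ and $\gamma_i$ in $\mathbb C^{18}$ be the coefficients of $(E_m,F_m)_m$ at $v$ and $b_i$. Put $\xi=(\alpha_m,\beta_m)_m$. Call a triangle *admissible* if any six of its $I_m$ form a basis of $S_2$. Choose the ear admissible, with $E_m,F_m,x+y+z$ independent for each $m$.

Each $\sigma\in S_3^*$ then determines $\xi$ and $c$ uniquely by (6). Let $\Xi$ be the space of the resulting $\xi$.

Suppose that $\xi=\kappa\gamma$, so that $\alpha_mF_m+\beta_mE_m=\kappa\,\partial_xI_m$. As the $I_m$ span $S_2$,

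$$\sigma(sI)+\kappa\,q(s\,\partial_xI)=0\qquad\text{whenever } I\in S_2\text{ and } s(1,1,1)=0 .$$

Put $s_1=y-z$ and $s_2=x-y$. Comparing $(s,I)=(s_1,s_1s_2)$ with $(s_2,s_1^2)$ gives $2\kappa=0$. Then $\sigma$ is a multiple of evaluation at $(1,1,1)$, and such a $\sigma$ does give $\xi=0$. Hence $\dim\Xi=9$, $\gamma\notin\Xi$, and the solutions with $\xi=0$ form a line. It remains to make the bridges force $\xi=0$.

By admissibility there is a relation $\sum_m\lambda_mI_m=0$ on the ear with all $\lambda_m\neq0$. Define the nondegenerate symmetric form

$$\langle\xi,\xi'\rangle=\sum_m\lambda_m(\alpha_m\beta'_m+\beta_m\alpha'_m).$$

The same relation holds on a triangle exactly when this form vanishes on the span of its three coefficient vectors. On the $i$-th bridge, let $q$ be the coefficient of the product of the variables of $v$ and $b_{i+1}$. If the relation holds there, summing (7) with weights $\lambda_m$ gives

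$$\langle\xi,\gamma_{i+1}\rangle=0 . \tag{8}$$

Successively choose $\gamma_{i+1}$ generic among the isotropic vectors of $\{\gamma,\gamma_i\}^\perp$. Admissibility of the preceding triangle makes $\gamma,\gamma_i$ independent. These isotropic vectors thus form a quadric of rank $14$ in a space of dimension $16$, which is irreducible and spans that space. It contains $\gamma_{i-1}$, for which the new triangle is a copy of the preceding one. The generic choice is therefore admissible. It also satisfies $\gamma_{i+1}\notin\Xi+\mathbb C\gamma$, and it is not orthogonal to a prescribed vector outside $\operatorname{span}(\gamma,\gamma_i)$.

For $i=1$, the space $\Xi$ contains such a vector by dimension. For $i\ge2$ we have $\Xi\cap\operatorname{span}(\gamma,\gamma_i)=0$, so any nonzero vector of $\Xi$ satisfying the earlier equations (8) can be prescribed. Each of the nine equations lowers the dimension by one, and $\xi=0$. The forms $\sigma$ of the bridges then vanish by (7). ∎

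### 4.3 Tiling of the pupil

Let $n=\lfloor R\rfloor\ge25$. For $0\le j\le2n$, row $j$ of $K$ has $2\ell_j+1$ points, where

$$\ell_j=\lfloor d_j\rfloor,\qquad d_j^2=R^2-(n-j)^2\ge j(2n-j).$$

Let strip $j$ be the convex hull of rows $j$ and $j+1$, and put $k_j=2\ell_j-\ell_{j+1}$. We claim that

$$\ell_0+\ell_1\le n-8,\qquad k_j\ge1\ \ (1\le j\le 2n-1),\qquad k_j\ge10\ \ (4\le j\le2n-3). \tag{9}$$

First, $\ell_0^2\le2n$ and $\ell_1^2<4n$, so $\ell_0+\ell_1<(2+\sqrt2)\sqrt n<n-7$. Next, concavity of $d_j^2$ gives $d_{j+1}^2\le(1+1/j)d_j^2$, whence

$$k_j>\big(2-\sqrt{1+1/j}\big)d_j-2 .$$

This is positive for $1\le j\le2n-1$, where $d_j\ge7$. It exceeds $9$ for $4\le j\le2n-4$, where $d_j^2\ge184$. For $j=2n-3$ we have $k_j\ge\ell_j\ge11$. This proves (9).

Triangulate strip $0$ using all its lattice points, and order its triangles from left to right. It consists of the first triangle and $2\ell_0+2\ell_1-1$ ears.

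Treat the other strips in increasing order. In strip $j\ge1$, denote the lower row by $b_0,\dots,b_{2\ell_j}$ and the upper row by $v_0,\dots,v_{2\ell_{j+1}}$. With $k=k_j$, list the following triangles.

1. The fan $(v_0,b_{i-1},b_i)$, $1\le i\le k$, which is an ear followed by bridges. If $4\le j\le2n-3$, we put a source on the ear and apply Lemma 3 to the first ten triangles. Otherwise we apply Lemma 2 to the ear. In both cases the fan contributes at most $1$ to the total nullity.
2. For $i=1,\dots,\ell_{j+1}$, with $b=b_{k+i-1}$, the ears $(v_{2i-1},b,v_{2i-2})$ and $(v_{2i},b,b_{k+i})$, followed by the bridge $(v_{2i-1},b,v_{2i})$. These blocks contribute $0$ by Lemma 2.

These triangles tile the strip because $k+\ell_{j+1}=2\ell_j$.

They also extend to a regular triangulation of $P$. The heights $u_2^2$ on $K$ induce a subdivision in which every strip is a cell. A small perturbation that is strictly convex along each row triangulates each strip. Its triangles appear in the order of the increments of the perturbation along their horizontal edges. Choosing these increments row by row realizes any prescribed orders, and a generic such choice also triangulates the remaining cells.

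The triangles outside the strips are listed last. In any nonempty family of them, one has an edge shared neither with the rest of the family nor with the strips. To find it, follow a generic horizontal line outwards from a strip and take the last triangle of the family that it meets. Removing such triangles one at a time and reversing the order gives each a new edge. They contribute $0$, and the hypothesis used for (a) is satisfied.

There are $g=2n-6$ sources. By Lemma 1 and (9), the total nullity is at most

$$15+(2\ell_0+2\ell_1-1)+(2n-1)\le4n-3<4n-2=10+2g .$$

This proves Proposition 1 and completes the proof of Theorem 1. ∎

## 5 Local result for arbitrary objects

A particular object might belong to the exceptional set of Theorem 1. The next result has no exceptional object.

**Theorem 3.** *Let $R\ge1$, $M\ge27$ and $\theta\in\Theta$. Almost surely, every candidate close enough to the true parameters and having the same noise-free images differs from them only by phases and scaling.*

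*Proof.* It suffices to find complex $(E_m,F_m)$ for which $\dim\ker d\Phi=M+1$ at the given $\theta$. The same then holds almost surely for physical fields, and $\Phi$ is an immersion on a slice transverse to the symmetries.

The ring $\bigoplus_kV_k$ is a normal semigroup ring, hence Cohen–Macaulay [16]. It is therefore a free module over the polynomial ring $S$ generated by three generic real-valued elements of $V_1$. By (2), the numerator of its Hilbert series has degree at most two, so a homogeneous basis has degrees at most two. In particular $S_2V_2=V_4$. Choose the $E_m,F_m$ generic in $S_1$.

For a kernel vector, define $U:S_2\to V_2$ by $\theta(U(f)w)=-\dot\theta(fw)$ for all $w\in V_2$. Then $U(I_m)=\dot I_m$. Each component $U_j:S_2\to S_k$, $k\le2$, of $U$ in the free basis thus satisfies

$$U_j(EF)(p)=0\quad\text{whenever }E(p)=F(p)=0,\ p\in\mathbb C^3, \tag{10}$$

for the $M$ chosen pairs. As $(E,F)$ ranges over all independent pairs, these linear conditions span at most $27$ dimensions. For $k\le1$ there are at most $18$ unknowns. For $k=2$ there are $36$, and the nine-dimensional space of linear vector fields satisfies every condition. So $27$ generic pairs imply (10) for all independent pairs.

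It follows that, for $p\ne0$, the form $f\mapsto U_j(f)(p)$ is the derivative at $p$ along a unique vector. This vector is holomorphic in $p$ and homogeneous of degree $k-1$. By Hartogs' theorem it is polynomial, and it vanishes if $k=0$. Hence

$$U(ll')=l\,Dl'+l'Dl$$

for a linear map $D:S_1\to V_1$.

Take real-valued $l,l'\in S_1$ and set $W=l'Dl-l\,Dl'$. For $v\in V_1$, the identity $\dot\theta(l^2\cdot l'v)=\dot\theta(ll'\cdot lv)$ gives $\theta(Wlv)=0$. Likewise $\theta(Wl'v)=0$. Since $\bar W\in lV_1+l'V_1$, we obtain $\int\rho|W|^2=0$, so $W=0$.

Reading $l'Dl=l\,Dl'$ in the free basis gives $D=\kappa\,\mathrm{Id}$. Thus $\dot\theta=-2\kappa\theta$ on $S_2V_2=V_4$, and $\dot I_m=2\kappa I_m$. By freeness again, this fixes $(\dot E_m,\dot F_m)$ up to a multiple of $(E_m,-F_m)$. The kernel has dimension $M+1$. ∎

## 6 Conclusion and perspectives

In the two-dimensional periodic scalar model with $R\ge25$, nine unknown speckles generically determine the doubled band up to scale, and eight do not. The randomness of the illuminations therefore imposes no error floor at finite $M$.

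Two dimensions are essential. In one dimension the $I_m$ are almost surely strictly positive. For $\theta'$ close to $\theta$, the real polynomials defined by $\theta'(I'_m\,\cdot)=\theta(I_m\,\cdot)$ remain positive, so they are squared moduli by the Fejér–Riesz theorem. No finite number of images is then sufficient.

These results concern identifiability. We give neither an efficient algorithm nor a bound on the constant $C$, so we do not claim that nine images suffice at realistic noise levels. The value $25$ has not been optimized. Global uniqueness for every object, the Stokes shift, polarization and non-periodic boundaries remain to be studied.
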